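# Minimax local estimation of the functional conditional density when responses are missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional density of a scalar response, missing at random, at a fixed point $x$ of a Hilbert space, from independent observations. The density is bounded and Hölder in the response, and has a Taylor expansion at $x$ with a remainder of order $s>1$. For $s\le2$ we determine the minimax almost complete rate, up to constants, for every law of the regressor, every $x$ and every missing probability. The estimator attaining it is given the smoothness parameters, but neither this law nor this probability, and it needs no basis truncation. For Gaussian regressors with eigenvalues $\lambda_j\sim\kappa j^{-\alpha}$, we find the exact minimax constant for every $s>1$ at almost every $x$, provided that the observation probability is bounded below near $x$ or vanishes there at a regular speed. For Brownian curves the error is then of exact order $(\log n)^{-(s+1)/4}$. When $s=2$, our results remove the truncation term from the bound of Almanjahie, Alahmari and Laksaci (2022) if the local design is uniformly nondegenerate. They also show that, without a further condition, no estimator satisfies that bound in general.

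**Mathematics Subject Classification (2020).** 62G07, 62G20, 62C20, 62R10, 62D10

**Keywords.** functional data analysis, conditional density, missing at random, local linear method, nearest neighbors, small ball probability, exact minimax constant

## 1. Introduction

The conditional density describes the whole effect of a covariate on a response, and it is the basis of modal prediction and of prediction regions. When the covariate is a curve, few observations fall near the point of interest. The accuracy of an estimator then depends mainly on how much bias it can remove.

Kernel estimation of the functional conditional density goes back to [14]. Nearest neighbor (kNN) smoothing for curves was studied in [7], and responses missing at random (MAR) in [16]. Local linear estimators of the conditional density were analyzed in [10], with kNN bandwidths in [9], and with MAR responses in [1, 6]. Our starting point is Theorem 1 of Almanjahie, Alahmari and Laksaci [1]. They assume a second-order expansion at a point $x$ of a Hilbert space, and use $k$ neighbors of the curve, $l$ neighbors of the response and $J$ basis functions. They state the almost complete† error bound

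$$
O(J^{-v})+O\big((l/n)^{\gamma}\big)+O(h^2)+O_{a.co.}\Big(\sqrt{\tfrac{n\log n}{lk}}\Big),\qquad h=\phi_x^{-1}(k/n). \tag{1.1}
$$

Here $\phi_x$ is the small ball probability, $\gamma$ is the smoothness in the response, and $v$ measures the decay of the basis coefficients.

The closest other results concern regression. Berlinet et al. [3] obtain a bias of order $h^2$ under a design condition, which they verify for Gaussian curves when $\sum_j x_j^2/\lambda_j^2<\infty$ in the eigenbasis. Such points form a null set. Ferraty and Nagy [15] obtain $h^2$ plus a truncation term, under eigenvalue conditions on the local design. Jirak et al. [19] treat every polynomial degree, with a bound multiplied by a power of $J$. These three papers assume smoothness on a whole neighborhood of $x$. Lower bounds for functional regressors in terms of $\phi_x$ appear in [8, 21]. In finite dimension, the effect of a degenerate design or domain on pointwise rates is studied in [4, 17].

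In this paper we determine what can be achieved for the conditional probability density (CDP) when, as in [1], an expansion is assumed only at $x$. Let $s$ be the order of its remainder.

* For $1<s\le 2$, Theorem 1 gives matching upper and lower bounds for all $n\ge3$, with no assumption on the law of the regressor or on the missing probability. For $s=2$ and a uniformly nondegenerate local design, it yields (1.1) without the term $J^{-v}$, for the best $(k,l)$.
* For $1<s\le 2$, any nondegenerate Gaussian regressor and an observation probability bounded below, Theorem 2 gives explicit two-sided bounds on this rate at every $x$.
* For every $s>1$, Gaussian regressors with $\lambda_j\sim\kappa j^{-\alpha}$ and an observation probability satisfying (3.6), Theorem 3 gives the exact minimax error at almost every $x$. Its order is $h_n^{s-(s-1)/\alpha}$, where $h_n\asymp(\log n)^{-(\alpha-1)/2}$ is the small ball radius.

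At almost every Brownian path, with $s=2$, the optimal order is thus $(\log n)^{-3/4}$. This improves on the local constant bound $(\log n)^{-1/2}$. It is slower than the order $(\log n)^{-1}$ asserted by (1.1), and Corollary 2 shows that (1.1) is false at those points. To our knowledge, neither the exponent nor the constant of Theorem 3 is in the published literature.

Our weights are of the kind introduced by Sacks and Ylvisaker [24] and developed in [2, 23]. The principle that a two-point modulus governs the estimation of linear functionals over convex classes is due to Donoho and Liu [13] and Donoho [12]. What we add is a dimension-free passage from the population modulus to its sample version, which allows the design to be unknown, and the evaluation of this modulus for Gaussian curves.

Section 2 describes the model. Section 3 constructs the estimator and states the results. Section 4 discusses computation and Section 5 concludes. The proofs are completed in the Appendix.

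† The notation $Z_n=O_{a.co.}(a_n)$ means that $\sum_n\mathbb P(|Z_n|>Ca_n)<\infty$ for some $C$.

## 2. The incomplete functional data framework

Let $\mathcal F$ be a separable Hilbert space, and let $(X_i,Y_i,\delta_i)$, $i\le n$, be independent copies of $(X,Y,\delta)\in\mathcal F\times\mathbb R\times\{0,1\}$. We observe $(X_i,\delta_i,\delta_iY_i)$. The MAR assumption is

$$\mathbb P(\delta=1\mid X,Y)=P(X),$$

where $P:\mathcal F\to[0,1]$ is measurable. The CDP of $Y$ given $X=z$ is written $\varphi(\cdot|z)$. Fix $(x,y)$ and put

$$U=X-x,\quad U_i=X_i-x,\quad \phi_x(r)=\mathbb P(\|U\|\le r),\quad \mathcal N_x=B(x,r_0),\quad\mathcal N_y=[y-1,y+1],$$

where $B(x,r)$ is the closed ball.

Fix $s>1$ and positive numbers $\gamma,A,L,M$, and let $p$ be the largest integer smaller than $s$. Let $\mathcal Q$ be the set of polynomials

$$q(u)=\sum_{d=1}^p b_d(u,\dots,u),$$

where $b_d$ is a symmetric $d$-linear form of operator norm at most $A$. For $s\le2$ these are the maps $\langle b,\cdot\rangle$ with $\|b\|\le A$. Let $\mathcal C$ be the set of Borel functions $g$ on $B(0,r_0)$ for which some $q\in\mathcal Q$ satisfies $|g(u)-q(u)|\le L\|u\|^s$ for all $u$. This set is convex and symmetric.

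The model $\Sigma$ consists of the CDPs such that

$$\varphi(t|z)\le M\quad\text{for } t\in\mathcal N_y,\ z\in\mathcal N_x, \tag{2.1}$$

$$u\mapsto\varphi(t|x+u)-\varphi(t|x)\ \text{ belongs to }\mathcal C\ \text{ for each }t\in\mathcal N_y, \tag{2.2}$$

$$|\varphi(y+t|x)-\Theta(t)|\le M|t|^\gamma\ \text{ for }|t|\le1,\ \text{ for some polynomial $\Theta$ of degree}<\gamma. \tag{2.3}$$

Shrinking $\mathcal N_x$ only weakens these conditions. We assume throughout that $r_0\le1$ and $8Ar_0\le\min(M,1)$.

Condition (2.3) extends the Hölder condition of [1]. With $s=2$ and suitable constants, (2.2) follows from the expansion (3.1) of [1], required uniformly for $t$ near $y$. Some uniformity in $t$ is unavoidable, since a density can be changed at the single point $y$.

## 3. The minimax estimation of the CDP

### 3.1. Hilbertian regressor case

For $\varepsilon\ge0$ and $q\in\mathcal Q$, put

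$$f_{\varepsilon,q}(u)=\operatorname{sgn}(\varepsilon+q(u))\,\big(|\varepsilon+q(u)|-L\|u\|^s\big)_+\,\mathbb 1_{\{\|u\|\le r_0\}},$$

$$\psi(\varepsilon)=\inf_{q\in\mathcal Q}\mathbb E\big[\delta f_{\varepsilon,q}^2(U)\big],\qquad \Psi_n(\varepsilon)=\min_{q\in\mathcal Q}\sum_{i=1}^n\delta_if_{\varepsilon,q}^2(U_i).$$

For $\varepsilon\le1$ we have $|f_{\varepsilon,q}|\le1+pA\le C_0$, where $C_0=2+L+2pA$. The function $\psi$ takes over the role of the small ball probability. Our rate is

$$\varepsilon_n=\min\{\varepsilon\in(0,1]:\ n\,\varepsilon^{1/\gamma}\psi(\varepsilon)\ge\log n\}, \tag{3.1}$$

with $\varepsilon_n=1$ if the set is empty.

Let $H$ be a bounded kernel supported in $[-1,1]$, with $\int H=1$. We use one of two tunings:

* **(T1)** $\bar\gamma=\gamma$, $\tau=\log n$, and $\int t^jH(t)\,dt=0$ for the integers $1\le j<\gamma$.
* **(T2)** $\bar\gamma=\min(\gamma,1)/2$, $\tau=\log^2n$, and $H\ge0$.

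Let $\widehat\varepsilon$ be the smallest $\varepsilon\in(0,1]$ with $\varepsilon^{1/\bar\gamma}\Psi_n(\varepsilon)\ge\tau$. Let $\widehat f=f_{\widehat\varepsilon,\widehat q}$ attain $\Psi_n(\widehat\varepsilon)$, and put $\widehat\ell=\widehat\varepsilon^{1/\bar\gamma}$. The estimator is

$$\widehat\varphi_n=\sum_{i=1}^nw_i\,\frac1{\widehat\ell}H\Big(\frac{y-Y_i}{\widehat\ell}\Big),\qquad w_i=\frac{\delta_i\widehat f(U_i)}{\sum_j\delta_j\widehat f(U_j)}. \tag{3.2}$$

The denominator is positive by Lemma 1. If no such $\varepsilon$ exists, set $\widehat\varepsilon=1$ and $\widehat\varphi_n=0$. Below, $\inf_T$ ranges over all estimators, including those that use the law of $X$ and the function $P$.

**Theorem 1.** Let $1<s\le2$ and use (T1). There are $c,C>0$, depending only on $(\gamma,A,L,M,H)$, such that for every law of $X$, every $P$, every $x$ and every $n\ge3$,

$$\sup_{\varphi\in\Sigma}\mathbb P\big(|\widehat\varphi_n-\varphi(y|x)|>C\varepsilon_n\big)\le\frac4{n^2},\qquad
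\inf_T\sup_{\varphi\in\Sigma}\mathbb P\big(|T-\varphi(y|x)|\ge c\,\varepsilon_n\big)\ge\frac1{4\sqrt n}.$$

The first bound is summable and the second is not. Hence $\varepsilon_n$, including its logarithm, is the optimal almost complete rate uniformly over $\Sigma$.

**Proof:** The upper bound follows from Lemmas 1–3 and the lower bound from Lemma 4, as detailed in the Appendix. Only Lemma 3 requires $s\le2$.

**Lemma 1.** Let $\nu$ be a finite measure on $B(0,r_0)$ and $\psi_\nu(\varepsilon)=\inf_q\int f_{\varepsilon,q}^2\,d\nu$. Then $\psi_\nu$ is continuous, $\psi_\nu(0)=0$, and $\psi_\nu(a\varepsilon)\ge a^2\psi_\nu(\varepsilon)$ for $a\ge1$. The infimum is attained if $s\le2$ or if $\nu$ has finite support. Any minimizer $f=f_{\varepsilon,q}$ satisfies

$$\int f\,(\varepsilon+g)\,d\nu\ge\int f^2\,d\nu\quad\text{for all }g\in\mathcal C. \tag{3.3}$$

**Lemma 2.** For $\varphi\in\Sigma$ and $n\ge3$, with probability at least $1-2n^{-2}$,

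$$|\widehat\varphi_n-\varphi(y|x)|\le\begin{cases}C\widehat\varepsilon&\text{under (T1)},\\ \big(1+C(\log n)^{-1/2}+C\widehat\varepsilon\big)\,\widehat\varepsilon&\text{under (T2)},\end{cases}$$

where $C$ depends only on $(p,\gamma,A,L,M,H)$.

**Lemma 3.** If $s\le2$ and $\varepsilon\le1$, then

$$\mathbb P\big(\Psi_n(\varepsilon)<n\psi(\varepsilon)/5\big)\le2\exp\big(-n\psi(\varepsilon)/(40C_0^2)\big).$$

**Lemma 4.** Let $q\in\mathcal Q$ be linear, $f=f_{\varepsilon,q}$ and $M_0=\min(M,1)/2$. Let $a,\ell\in(0,1]$ satisfy $4a\varepsilon\le M_0$ and $2\cdot4^\gamma a\varepsilon\le M\ell^\gamma$. Then $\inf_T\sup_{\varphi\in\Sigma}\mathbb P(|T-\varphi(y|x)|\ge a\varepsilon)$ is at least

$$\max\Big\{\tfrac14\exp\big(-16a^2n\ell\,\mathbb E[\delta f^2(U)]/M_0\big),\ \ \tfrac12-\tfrac n2\,\mathbb P(\delta=1,f(U)\ne0)\Big\}.$$

■

To compare Theorem 1 with (1.1), let $c_j$ be the coordinates of $U$ in an orthonormal basis. Let $0\le K\le1$ be a kernel supported in $[0,1]$, and put

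$$\Delta_{J,h}^{-2}=\min_{b\in\mathbb R^J}\frac{\mathbb E\big[\delta K(\|U\|/h)(1+\sum_{j\le J}b_jc_j)^2\big]}{\phi_x(h)},\qquad t_{J,h}^2=\mathbb E\Big[\sum_{j>J}c_j^2\,\Big|\,\|U\|\le h\Big].$$

When the normalized expected design matrix of the local linear fit is invertible, $\Delta_{J,h}^2$ is the first diagonal entry of its inverse.

**Corollary 1.** Let $s=2$. For all $k,l,J\ge1$ and $0<h\le r_0$ with $\phi_x(h)\ge k/n$,

$$\varepsilon_n\le\Big(\frac ln\Big)^\gamma+\Delta_{J,h}\Big(A\,t_{J,h}+Lh^2+\sqrt{\frac{n\log n}{lk}}\Big).$$

Consequently, under (T1), along any sequence of such $(k,l,h)$ for which $\sup_J\Delta_{J,h}$ stays bounded,

$$|\widehat\varphi_n-\varphi(y|x)|=O_{a.co.}\Big(\Big(\frac ln\Big)^\gamma+h^2+\sqrt{\frac{n\log n}{lk}}\Big). \tag{3.4}$$

The estimator does not depend on $(k,l,J)$, so (3.4) holds for the best such sequence. Conditions (2.2), (2.5) and (3.3) of [1] are not used. As an example, if $U$ is symmetric, $K=\mathbb 1_{[0,1]}$ and $P\ge p_0>0$ on $\mathcal N_x$, then $\Delta_{J,h}^2\le1/p_0$.

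A bound on the inverse design matrix is also needed in Corollary 1 of [1]. It is not established there, because Lemma 1 of [1] only bounds the entries of the matrix from above. The next subsection shows that this gap cannot be closed.

### 3.2. Gaussian regressor case

Now let $\mathcal F$ be infinite-dimensional, and let $X$ be centered Gaussian with an injective covariance operator $\Gamma$. Write $\lambda_1\ge\lambda_2\ge\dots>0$ for its eigenvalues and $x_j$ for the coordinates of $x$ in the eigenbasis. Define

$$D_x(\sigma)^2=\sum_j\frac{\sigma^2x_j^2}{\sigma^2+\lambda_j},\qquad \Omega_n(h)=h^s+D_x\Big(\frac{h^s}{\sqrt{\log n}}\Big).$$

The function $D_x$ is the quadratic version of Peetre's $K$-functional between $\mathcal F$ and the Cameron–Martin space.

**Theorem 2.** Let $1<s\le2$ and $\theta\in(0,1)$. There are $c,C>0$, depending only on $(s,A,L,\theta)$, such that for every $x$ near which $P$ is bounded away from zero, and all sufficiently large $n$,

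$$c\,\Omega_n\big(\phi_x^{-1}(n^{-1})\big)\le\varepsilon_n\le C\,\Omega_n\big(\phi_x^{-1}(n^{-\theta})\big).$$

The proof is in the Appendix. The two sides have the same order whenever the two radii do, since $D_x(\sigma)\le D_x(a\sigma)\le aD_x(\sigma)$ for $a\ge1$.

For the exact constant, we assume that for some $\alpha>1$, $\kappa>0$ and $\beta\in[0,\infty)$,

$$\lambda_j\sim\kappa j^{-\alpha},\qquad\frac1J\sum_{j\le J}\frac{x_j^2}{\lambda_j}\to1, \tag{3.5}$$

$$\|u\|^{\rho}\log\frac1{P(x+u)}\to\beta\quad\text{as }u\to0,\ u\neq0,\qquad\text{where }\rho=\frac2{\alpha-1}. \tag{3.6}$$

By the law of large numbers, the condition on $x$ holds almost everywhere for the law of $X$. The case $\beta=0$ includes every $P$ that is bounded below near $x$, as in [1], and every $P$ that vanishes polynomially at $x$. Put

$$\omega=\frac{\pi\kappa^{1/\alpha}}{\sin(\pi/\alpha)},\qquad\beta_0=\frac{\alpha-1}2\Big(\frac{(\alpha+1)\omega}{\alpha^2}\Big)^{\alpha/(\alpha-1)},\qquad h_n=\Big(\frac{\beta_0+\beta}{\log n}\Big)^{1/\rho},\qquad m=s(\alpha-1),$$

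$$\sigma_n^2=\frac{(m+1)^{m+1}}{m^m}\,\frac{L^2h_n^{2s}}{2\log n},\qquad R_n=\omega^{1/2}A^{1/\alpha}\Big(\frac{\sigma_n^2}{\alpha-1}\Big)^{\frac{\alpha-1}{2\alpha}}\asymp h_n^{\,s-(s-1)/\alpha}.$$

**Theorem 3.** Let $s>1$, assume (3.5) and (3.6), and use (T2). For every $\eta\in(0,1)$,

$$\sum_{n\ge3}\sup_{\varphi\in\Sigma}\mathbb P\big(|\widehat\varphi_n-\varphi(y|x)|>(1+\eta)R_n\big)<\infty,$$

$$\liminf_{n\to\infty}\ \inf_T\sup_{\varphi\in\Sigma}\mathbb P\big(|T-\varphi(y|x)|>(1-\eta)R_n\big)\ge\frac12 .$$

**Proof:** We use the lemmas below, which hold under the same assumptions, with $\eta/2$ in place of $\eta$. The first assertion follows from Lemmas 2 and 8, since the law of $\widehat\varepsilon$ does not depend on $\varphi$. The second follows from Lemma 6 and from Lemma 4 with $a=\ell=1$.

**Lemma 5.**

(i) As $t\to\infty$,

$$S_1(t):=\sum_j\frac{x_j^2}{1+t\lambda_j}\sim\frac\omega\alpha t^{1/\alpha-1},\qquad S_2(t):=\sum_j\frac{t\lambda_jx_j^2}{(1+t\lambda_j)^2}\sim\Big(1-\frac1\alpha\Big)S_1(t).$$

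(ii) (Compare Dereich [11].) As $r\to0$, $-\log\phi_x(r)\sim\beta_0r^{-\rho}$.

(iii) Let $b_n\neq0$ be supported on the coordinates $j>J_n$, where $J_n/\log n\to\infty$. Put $Z=\langle b_n,X\rangle/\langle\Gamma b_n,b_n\rangle^{1/2}$. For fixed $a,z>0$,

$$\mathbb P\big(\|U\|\le ah_n,\ |Z|\ge z\sqrt{\log n}\big)\le\phi_x(ah_n)\,n^{-z^2/2+o(1)}+2n^{-2}.$$

**Lemma 6.** For each $\eta\in(0,1)$ there are numbers $e_n\sim(1-\eta)R_n$ and linear $q_n\in\mathcal Q$ such that $n\,\mathbb P(\delta=1,f_{e_n,q_n}(U)\ne0)\to0$.

**Lemma 7.** For each $\eta>0$ there is $c>0$ such that, for all large $n$ and $\varepsilon=(1+\eta)R_n$,

$$\inf_{q\in\mathcal Q}\mathbb P\big(\delta=1,\ |f_{\varepsilon,q}(U)|\ge ch_n^s\big)\ge n^{c-1}.$$

**Lemma 8.** For each $\eta>0$, $\sum_n\mathbb P(\widehat\varepsilon>(1+\eta)R_n)<\infty$.

■

**Corollary 2.** Let $X$ be standard Brownian motion in $L^2[0,1]$, let $s=2$ and let $P\equiv1$.

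(i) $\varepsilon_n=O(1/\log n)$ if and only if $D_x(\sigma)=O(\sigma^{2/3})$ as $\sigma\to0$.

(ii) Let $x$ satisfy (3.5), let $(T_n)$ be any sequence of estimators, and let $a_n=o((\log n)^{-3/4})$. There is a single $\varphi\in\Sigma$, whose remainder after the linear term is $o(\|u\|^2)$ uniformly in $t$, such that

$$\limsup_n\mathbb P\big(|T_n-\varphi(y|x)|>a_n\big)\ge1/2.$$

The model in (ii) meets the hypotheses of Theorem 1 of [1]. Its expansion has a zero bilinear term. Condition (2.2) of [1] holds with the limits $0$ and $+\infty$, by Lemma 5(ii). With $J=\lceil\log^2n\rceil$, condition (3.3) of [1] holds in the eigenbasis with $v=1$, by (A.8) below. For $k=l=\lceil n^{3/4}\rceil$, the bound (1.1) would give an error $O_{a.co.}(1/\log n)$. This contradicts (ii) with $a_n=(\log n)^{-7/8}$.

## 4. Computational aspects

For $s\le2$, the slope $b$ may be sought in the span of the $U_i$. Thus $\Psi_n(\varepsilon)$ is the value of a convex program in at most $n$ variables, which involves the curves only through their Gram matrix. Since $\Psi_n$ is nondecreasing, $\widehat\varepsilon$ can be found by bisection.

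For $s=2$, write $\widehat q=2L\langle z,\cdot\rangle$. Completing the squares gives, for $\|u\|\le r_0$,

$$\frac{\widehat f(u)}L=\Big(\|z\|^2+\frac{\widehat\varepsilon}L-\|u-z\|^2\Big)_+-\Big(\|z\|^2-\frac{\widehat\varepsilon}L-\|u+z\|^2\Big)_+ .$$

So (3.2) is a difference of two kNN smoothers with the Epanechnikov kernel. Among the complete observations in $\mathcal N_x$, the nearest neighbors of $x+z$ receive positive weights and those of $x-z$ receive negative weights. The shift and the two numbers of neighbors are chosen by the data.

For Brownian motion, $\alpha=2$, $\omega=1$ and $\beta_0=9/32$. Under (3.5) and (3.6), Theorem 3 gives

$$R_n=\sqrt{AL}\,\Big[\frac{(s+1)^{s+1}}{2s^s}\Big(\frac9{32}+\beta\Big)^s\Big]^{1/4}(\log n)^{-(s+1)/4}.$$

For $s=2$ and $\beta=0$ this is about $0.719\sqrt{AL}\,(\log n)^{-3/4}$. At these points the order $1/\log n$ is attainable over $\Sigma$ exactly when $s\ge3$. These formulas are asymptotic, and we have not carried out a numerical study.

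## 5. Conclusion and prospects

Under a pointwise expansion of order $s\le2$, the function $\psi$ determines the minimax almost complete rate for every design and every missing probability. Under (3.5) and (3.6), the minimax error for Gaussian curves is known exactly for all $s>1$. In that setting the missing responses enter only through $\beta$, and they do not affect even the constant when $\beta=0$.

Three questions remain. The estimator is given the smoothness parameters, and we have not treated adaptation to them. Theorem 1 is not proved for $s>2$. Finally, the upper bounds also apply to subclasses of $\Sigma$ that are smooth on a whole neighborhood of $x$, but the lower bounds are not claimed for those subclasses.

## Appendix

Throughout, $N=\log n$, and $c,C$ denote positive constants that do not depend on $n$, $q$ or $\varphi$. We use Bernstein's inequality in Hilbert space, a consequence of [22, Theorem 3.4]. If the $\xi_i$ are independent and centered, with $\|\xi_i\|\le a$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$, then

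$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2at/3}\Big). \tag{A.1}$$

**Proof of Lemma 1.** For $\|u\|\le r_0$, the number $f_{\varepsilon,q}(u)$ has the least modulus among those within $L\|u\|^s$ of $\varepsilon+q(u)$. Hence $\sqrt{\psi_\nu(\varepsilon)}$ is the distance in $L^2(\nu)$ from $0$ to the convex set $\varepsilon+\mathcal C$. This distance is a convex Lipschitz function of $\varepsilon$ that vanishes at $0$, which gives the first three claims.

If $s\le2$, we minimize a continuous convex function of $b$ over a weakly compact ball. If $\nu$ has finite support, we may restrict the forms $b_d$ to the span of the support and use compactness. In both cases a minimizer exists. It is the projection of $0$ onto $\varepsilon+\mathcal C$, so it is unique in $L^2(\nu)$, and (3.3) is the usual inequality for a projection onto a convex set.

**Proof of Lemma 2.** In the default case the error is at most $M=M\widehat\varepsilon$. Otherwise, apply (3.3) to the counting measure of the complete observations, first with $g=0$ and then with $\pm g$. We obtain

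$$\sum_i\delta_i\widehat f(U_i)\ge\frac{\Psi_n(\widehat\varepsilon)}{\widehat\varepsilon}>0,\qquad\sup_{g\in\mathcal C}\Big|\sum_iw_ig(U_i)\Big|\le\widehat\varepsilon .$$

Since $\widehat\ell\,\Psi_n(\widehat\varepsilon)\ge\tau$, it follows that $\sum_iw_i^2\le\widehat\varepsilon^2\widehat\ell/\tau$ and $\max_i|w_i|\le C_0\widehat\varepsilon\widehat\ell/\tau$.

Condition on all the $(X_i,\delta_i)$. By MAR, the $Y_i$ are then independent with densities $\varphi(\cdot|X_i)$. By (2.1), the centered terms of (3.2) satisfy the conditions of (A.1) with $V=M\|H\|_2^2\widehat\varepsilon^2/\tau$ and $a=2C_0\|H\|_\infty\widehat\varepsilon/\tau$. As $\tau\ge N$, their sum has modulus at most $C\widehat\varepsilon\sqrt{N/\tau}$ with probability at least $1-2n^{-2}$.

By (2.2), $|\sum_iw_i\varphi(t|X_i)-\varphi(t|x)|\le\widehat\varepsilon$ for each $t\in\mathcal N_y$. The conditional bias is therefore at most

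$$\|H\|_1\widehat\varepsilon+\Big|\int H(t)\varphi(y-\widehat\ell t|x)\,dt-\varphi(y|x)\Big|.$$

Under (T1), the last term is at most $C\widehat\ell^{\,\gamma}=C\widehat\varepsilon$, by (2.3). Under (T2) we have $\|H\|_1=1$. Moreover $|\Theta|\le2M$ on $[-1,1]$, so $|\Theta'|\le C$ there, and the last term is at most $C\widehat\ell^{\,\min(\gamma,1)}=C\widehat\varepsilon^2$.

**Proof of Lemma 3.** We may assume $\psi=\psi(\varepsilon)>0$. Let $f$ attain $\psi$ and put $f_i=\delta_if(U_i)$. In $\mathbb R\times\mathcal F\times\mathbb R$, consider

$$\xi_i=(\xi_i^{(1)},\xi_i^{(2)},\xi_i^{(3)})=\big(\varepsilon f_i-L|f_i|\|U_i\|^s,\ Af_iU_i,\ f_i^2\big).$$

Then $\|\xi_i\|\le C_0|f_i|\le C_0^2$. Take $g(u)=\langle b,u\rangle-L\operatorname{sgn}(f(u))\|u\|^s$ in (3.3) and minimize over $\|b\|\le A$. This gives

$$\mathbb E\xi_1^{(1)}-\|\mathbb E\xi_1^{(2)}\|\ge\psi.$$

By (A.1) with $V=C_0^2n\psi$ and $a=2C_0^2$, the inequality $\|\sum_i(\xi_i-\mathbb E\xi_i)\|\le n\psi/4$ fails with probability at most $2\exp(-n\psi/(40C_0^2))$. When it holds, $\sum_if_i^2\le5n\psi/4$, and for all $g\in\mathcal C$ simultaneously,

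$$\sum_if_i\,(\varepsilon+g(U_i))\ge\sum_i\xi_i^{(1)}-\Big\|\sum_i\xi_i^{(2)}\Big\|\ge\frac{n\psi}2 .$$

The Cauchy–Schwarz inequality now gives $\Psi_n(\varepsilon)\ge(n\psi/2)^2/(5n\psi/4)=n\psi/5$.

**Proof of Lemma 4.** Let $\varphi_0$ be a density equal to $M_0$ on $\mathcal N_y$. Let $\chi$ be smooth and supported in $[-1,1]$, with $|\chi|\le1$, $\int\chi=0$ and $\chi=1$ on $[-1/4,1/4]$. Put

$$\varphi_\pm(t|x+u)=\varphi_0(t)\pm af(u)\,\chi((t-y)/\ell).$$

Since $|af|\le a\varepsilon+Ar_0\le M_0/2$, these are densities that satisfy (2.1). They satisfy (2.2) because $f(0)=\varepsilon$ and $f-\varepsilon\in\mathcal C$. They satisfy (2.3) with a constant $\Theta$, because $a\varepsilon|\chi(t/\ell)-1|\le2a\varepsilon(4|t|/\ell)^\gamma$. Their values at $(y,x)$ differ by $2a\varepsilon$.

The Kullback divergence between the two laws of the observed sample is at most

$$n\,\mathbb E\Big[\delta\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_-}(t|X)\,dt\Big]\le\frac{16a^2n\ell}{M_0}\,\mathbb E[\delta f^2(U)].$$

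Their total variation distance is at most $n\mathbb P(\delta=1,f(U)\neq0)$. The larger of the two error probabilities of any test is at least $\max\{e^{-\mathrm{KL}}/4,(1-\mathrm{TV})/2\}$ [26, Theorem 2.2]. Apply this to the test that selects the value closer to $T$.

**Proof of Theorem 1.** Put $\varepsilon=9C_0\varepsilon_n$. If $\varepsilon>1$, then $\widehat\varepsilon\le\varepsilon$ trivially. Otherwise Lemma 1 gives $n\psi(\varepsilon)\ge81C_0^2\varepsilon_n^{-1/\gamma}N$. By Lemma 3, with probability at least $1-2n^{-2}$ we have $\varepsilon^{1/\gamma}\Psi_n(\varepsilon)\ge N$, and so $\widehat\varepsilon\le\varepsilon$. Lemma 2 completes the upper bound.

By continuity, we have in all cases

$$n\,\varepsilon_n^{1/\gamma}\psi(\varepsilon_n)\le N. \tag{A.2}$$

For the lower bound, apply Lemma 4 with $\varepsilon=\varepsilon_n$, $\ell=\varepsilon_n^{1/\gamma}$ and a minimizing $q$. Take $a>0$ so small that $4a\le M_0$, $2\cdot4^\gamma a\le M$ and $32a^2\le M_0$. By (A.2), the first term in the maximum is at least $n^{-1/2}/4$.

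**Proof of Corollary 1.** Suppose that $\varepsilon_n>(l/n)^\gamma$. Then $\psi(\varepsilon_n)\le N/l$, by (A.2). Let $f$ attain $\psi(\varepsilon_n)$, with slope $b$. On $\{\|U\|\le h\}$,

$$\Big|\varepsilon_n+\sum_{j\le J}b_jc_j\Big|\le|f(U)|+Lh^2+A\Big(\sum_{j>J}c_j^2\Big)^{1/2}.$$

Taking $L^2$ norms with the weight $\delta K(\|U\|/h)/\phi_x(h)$ gives

$$\varepsilon_n/\Delta_{J,h}\le\sqrt{\psi(\varepsilon_n)/\phi_x(h)}+Lh^2+At_{J,h}.$$

This proves the first claim. For fixed $n$, $t_{J,h}\to0$ as $J\to\infty$ by dominated convergence. Theorem 1 then gives (3.4).

**Proof of Theorem 2.** Let $|g|^2=\sum_jg_j^2/\lambda_j$ be the squared Cameron–Martin norm. Minimizing coordinate by coordinate shows that

$$D_x(\sigma)^2=\min_g\{\|x-g\|^2+\sigma^2|g|^2\},$$

with minimizer $g^*_j=\lambda_jx_j/(\sigma^2+\lambda_j)$. In both parts below, $\sigma=h^s/\sqrt N$ and $D=D_x(\sigma)$. Both $h$ and $D$ tend to zero.

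*Lower bound.* Let $\phi_x(h)=1/n$. Any $\varepsilon\le1$ with $n\psi(\varepsilon)<N$ satisfies $\varepsilon\le\varepsilon_n$. Taking $q=0$ shows that this applies to $\varepsilon=Lh^s$.

If $D>0$, put $c_1=\min(A,L/2)$ and $b=c_1(x-g^*)/D$. Direct computation gives

$$\langle b,x\rangle=c_1D,\qquad\|b\|^2+\sigma^{-2}\langle\Gamma b,b\rangle=c_1^2.$$

Take $\varepsilon=c_1D$ and $q=\langle b,\cdot\rangle$, so that $\varepsilon+q(U)=\langle b,X\rangle$. Then $f_{\varepsilon,q}(U)=0$ unless $\|U\|\le h$ or $|\langle b,X\rangle|>Lh^s$. These events have total probability at most $n^{-1}+2n^{-2}$. So $n\psi(\varepsilon)\le3C_0^2$, and $\varepsilon_n\ge c_1D$ for large $n$.

*Upper bound.* Let $\phi_x(h)=n^{-\theta}$. The finite-dimensional marginals of $X$ have bounded densities, so $\phi_x(r)=O(r^d)$ for every $d$. Hence $h=n^{-o(1)}$. We may assume $\varepsilon_n\ge h^s$, and (A.2) then gives $\psi(\varepsilon_n)\le n^{-1+o(1)}$. Let $b$ be a minimizing slope, and put

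$$G(z)=\varepsilon_n+\langle b,z-x\rangle,\qquad\mathcal E=\{z\in B(x,3h):|G(z)|>(3^sL+1)h^s\}.$$

Since $P$ is bounded below near $x$, Markov's inequality gives $\mathbb P(X\in\mathcal E)\le n^{-1+o(1)}$.

The shifted ball inequality ([20]; see [27, Lemma 5.3]) states that

$$\phi_x(h)\le\phi_0(h)\exp\Big(-\inf_{\|g-x\|\le h}|g|^2/2\Big).$$

So there is $g_0\in B(x,h)$ with $e^{|g_0|^2/2}/\phi_0(h)\le2n^\theta$. For large $n$ this gives $|g_0|^2\le2N$, and therefore $D\le2h$. Put

$$\eta=(1-\theta)/3,\qquad\vartheta=\min(1,\eta h^s/D),\qquad g_1=(1-\vartheta)g_0+\vartheta g^*,$$

with $\vartheta=1$ if $D=0$. Since $|g^*|\le D/\sigma$, we have $|g_1|\le|g_0|+\eta\sqrt N$. Thus both $g=g_0$ and $g=g_1$ satisfy

$$\|g-x\|\le2h,\qquad e^{|g|^2/2}/\phi_0(h)\le2n^{\theta+2\eta}.$$

Let $V$ have the law of $X$ given $\|X\|\le h$. Šidák's inequality [25] says that, under a centered Gaussian law, a symmetric slab is nonnegatively correlated with any countable intersection of symmetric slabs. A centered ball is such an intersection. Hence $|\sum_jg_jV_j/\lambda_j|\le4|g|$ with probability at least $15/16$. By the Cameron–Martin formula and symmetry, for both choices of $g$ and each sign,

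$$\mathbb P(g\pm V\in\mathcal E)\le\frac1{16}+\frac{e^{|g|^2/2+4|g|}}{\phi_0(h)}\,\mathbb P(X\in\mathcal E)=\frac1{16}+o(1).$$

So there is $v\in B(0,h)$ for which none of the four points $g_0\pm v$, $g_1\pm v$ lies in $\mathcal E$. As $G$ is affine, $|G(g_0)|$ and $|G(g_1)|$ are at most $Ch^s$. It follows that $|G(g^*)|\le Ch^s/\vartheta\le C(h^s+D)$. Finally, $\varepsilon_n=G(x)\le|G(g^*)|+AD$.

In the proofs of Lemmas 5–8 we write $h=h_n$ and $\zeta_j=x_j/\sqrt{\lambda_j}$. Note that $h^2\asymp N^{1-\alpha}$, $\lambda_j\asymp j^{-\alpha}$ and $\sum_{j\le J}\zeta_j^2\le CJ$.

**Proof of Lemma 5.** (i) Let $g\ge0$ be nonincreasing and integrable on $(0,\infty)$. Then $J^{-1}\sum_j\zeta_j^2g(j/J)\to\int g$ as $J\to\infty$, and the same holds without the weights $\zeta_j^2$. For indicators of intervals starting at $0$ this is (3.5). The general case follows by integrating over level sets and using dominated convergence.

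Take $J=(\kappa t)^{1/\alpha}$ and the functions $\log(1+u^{-\alpha})$, $(1+u^\alpha)^{-1}$ and $(1+u^\alpha)^{-2}$. Their integrals are $I$, $I/\alpha$ and $(1-1/\alpha)I/\alpha$, where $I=\pi/\sin(\pi/\alpha)$. By monotonicity we may replace $\kappa j^{-\alpha}$ by $\lambda_j$, since finitely many terms contribute only $O(\log t)$. This proves (i), and also $\sum_j\log(1+t\lambda_j)\sim\omega t^{1/\alpha}$.

(ii) It follows that

$$-\log\mathbb Ee^{-t\|U\|^2/2}=\frac12\sum_j\log(1+t\lambda_j)+\frac t2S_1(t)\sim\frac{(\alpha+1)\omega}{2\alpha}\,t^{1/\alpha}.$$

De Bruijn's Tauberian theorem [5, Theorem 4.12.9] states that if $\xi\ge0$ and $-\log\mathbb Ee^{-t\xi}\sim at^{1/\alpha}$, then

$$-\log\mathbb P(\xi\le u)\sim(\alpha-1)(a/\alpha)^{\alpha/(\alpha-1)}u^{-1/(\alpha-1)}\quad\text{as }u\to0.$$

Take $\xi=\|U\|^2/2$ and $u=r^2/2$.

(iii) Put $v=\Gamma b_n/\langle\Gamma b_n,b_n\rangle^{1/2}$. Then $U'=U-Zv$ is independent of the standard normal variable $Z$. Also $\|v\|^2\le\lambda_{J_n}$, so $\sqrt N\|v\|=o(h)$. Since $\mathbb P(|Z|\le1)\ge1/2$, we have $\mathbb P(\|U'\|\le r)\le2\phi_x(r+\|v\|)$.

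The event $|Z|>2\sqrt N$ has probability at most $2n^{-2}$. Outside it, $\|U\|\le ah$ implies $\|U'\|\le(a+o(1))h$. Independence and (ii) give the claim.

By (ii), (3.6) and the definition of $h$, for fixed $a>0$,

$$\phi_x(ah)\,P(x+u)\le n^{-a^{-\rho}+o(1)}\ \text{ uniformly for }0<\|u\|\le ah, \tag{A.3}$$

$$\phi_x(ah)\,P(x+u)= n^{-a^{-\rho}+o(1)}\ \text{ uniformly for }\|u\|=(a+o(1))h. \tag{A.4}$$

In the next two proofs, $t=(\alpha-1)A^2/\sigma_n^2$. By (i), $\alpha A^2S_1(t)\sim R_n^2$.

**Proof of Lemma 6.** Since $s>1$, we have $t^{1/\alpha}/N\asymp N^{(m+1)/\alpha-1}\to\infty$. Put

$$J_n=\lceil(Nt^{1/\alpha})^{1/2}\rceil,\qquad b^0_j=\frac{x_j\mathbb 1_{\{j>J_n\}}}{1+t\lambda_j}.$$

The indices $j\le J_n$ contribute $O(J_n/t)=o(S_1)$ to $S_1=S_1(t)$ and to $S_2(t)$. Therefore

$$\langle b^0,x\rangle\sim S_1,\qquad\|b^0\|^2\sim S_1/\alpha,\qquad\langle\Gamma b^0,b^0\rangle\sim(1-1/\alpha)S_1/t .$$

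Set $b=(1-\eta)Ab^0/\|b^0\|$, $q_n=\langle b,\cdot\rangle$, $e_n=\langle b,x\rangle$ and $\sigma^2=\langle\Gamma b,b\rangle$. Then $e_n\sim(1-\eta)R_n$ and $\sigma\sim(1-\eta)\sigma_n$. Moreover $e_n+q_n(U)=\sigma Z$, with $Z$ as in Lemma 5(iii). Write $f=f_{e_n,q_n}$ and $c_m=m^m/(m+1)^{m+1}$. For large $n$, if $f(U)\ne0$ and $\|U\|>ah$, then

$$Z^2/2\ge(1+\eta)\,c_m\,a^{2s}N.$$

Choose $\bar a>1$ with $c_m\bar a^{2s}\ge2$. The region $\|U\|>\bar ah$ contributes at most $2n^{-2}$ to $\mathbb P(\delta=1,f(U)\neq0)$. By (A.3), the region $\|U\|\le h/2$ contributes at most $n^{-2^\rho+o(1)}$. By (A.3) and Lemma 5(iii), a shell $ah<\|U\|\le a'h$ contributes at most

$$n^{-(a')^{-\rho}-(1+\eta)c_ma^{2s}+o(1)}+2n^{-2}.$$

Since $2s=m\rho$,

$$\min_{a>0}\{a^{-\rho}+(1+\eta)c_ma^{2s}\}=(1+\eta)^{1/(m+1)}>1.$$

For a fixed and sufficiently fine partition of $[1/2,\bar a]$, each shell therefore contributes $o(1/n)$.

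**Proof of Lemma 7.** Suppose the lemma is false. Along a subsequence there are then $q=q_n\in\mathcal Q$ and positive $c_n\to0$ such that $\mathcal E=\{u:|f_{\varepsilon,q}(u)|\ge c_nh^s\}$ satisfies

$$\mathbb P(\delta=1,U\in\mathcal E)\le n^{-1+o(1)}. \tag{A.5}$$

Put $G=\varepsilon+q$ and $b=\nabla q(0)$. Since $p<s$, for all $u\in\mathcal F$ and $1\le d\le p$,

$$|G(u)|\le C\|u\|^s+h^s+C_0\mathbb 1_{\mathcal E}(u),\qquad\|G^{(d)}(u)\|\le C(1+\|u\|)^p,$$

$$\|\nabla G(u)-b\|\le C(\|u\|+\|u\|^p).$$

*Step 1: averages of $G$ under perturbed laws.* Let $N_0=\lceil\iota N\rceil$, where the small constant $\iota>0$ is fixed below. Define the blocks

$$I_0=\{j\le N_0\},\qquad I_i=\{j:2^{i-1}N_0<j\le2^iN_0\}\quad(i\ge1).$$

Let $W$ have independent normal coordinates. For $j\in I_0$ they have mean $0$ and variance $\lambda_{N_0}$. For the other $j$ they have mean $-x_j$ and variance $\lambda_j$, like those of $U$. Let $W_i$ be the part of $W$ in block $i$. By the equivalence of Gaussian moments, for each $r\ge1$,

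$$(\mathbb E\|W_i\|^r)^{1/r}\le C_{r,\iota}\,h\,2^{-i(\alpha-1)/2}. \tag{A.6}$$

Consider sequences $\theta=(\theta_i)$ with at most $p$ nonzero terms and $|\theta_i|\le2^{-i/2}/4$. Put $W^\theta=\sum_i(1+\theta_i)W_i$ and $Q(\theta)=\mathbb EG(W^\theta)$. We claim that $|Q(\theta)|\le Ch^s$, uniformly in $\theta$. By (A.6), it suffices to show that $\mathbb P(W^\theta\in\mathcal E)\le Ch^s$.

Under the standard normal law, the likelihood ratio of a normal law with mean $a$ and variance $v<2$ has second moment

$$(v(2-v))^{-1/2}\exp\big(a^2/(2-v)\big).$$

We apply this to the coordinates of $W^\theta$, standardized by those of $U$.

* In block $0$, $a=\zeta_j$ and $v=(1+\theta_0)^2\lambda_{N_0}/\lambda_j\le25/16$. The logarithms of the second moments sum to at most $C\sum_{j\le N_0}(1+\zeta_j^2+\log(N_0/j))\le CN_0$.
* In block $i\ge1$, $a=-\theta_i\zeta_j$ and $v=(1+\theta_i)^2$. The logarithms sum to at most $C\theta_i^2\sum_{j\in I_i}(1+\zeta_j^2)\le CN_0$, and to zero if $\theta_i=0$.

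By the Cauchy–Schwarz inequality, every Borel set $S$ therefore satisfies

$$\mathbb P(W^\theta\in S)^2\le e^{C_1N_0}\,\mathbb P(U\in S),$$

where $C_1$ does not depend on $\iota$.

By (3.6), there is $r_1>0$ such that $P(x+u)\ge\exp(-(\beta_0+\beta)\|u\|^{-\rho})$ for $0<\|u\|\le r_1$. So $P(x+u)\ge n^{-1/2}$ on the annulus $\mathcal A=\{2^{1/\rho}h\le\|u\|\le r_1\}$. If $C_1\iota<1/4$, then (A.5) gives $\mathbb P(W^\theta\in\mathcal E\cap\mathcal A)\le n^{-1/8}$ for large $n$.

It remains to bound $\mathbb P(W^\theta\notin\mathcal A)$. Markov's inequality gives $\mathbb P(\|W^\theta\|>r_1)\le Ch^s$. The chi-square lower tail bound gives, with probability at least $1-e^{-N_0/16}$,

$$\|W^\theta\|^2\ge\tfrac9{16}\|W_0\|^2\ge N_0\lambda_{N_0}/4.$$

Since $N_0\lambda_{N_0}\sim\kappa(\iota N)^{1-\alpha}$, this exceeds $2^{2/\rho}h^2$ when $\iota$ is small. Fix such an $\iota$. The claim follows, because $h^s$ is a constant times a power of $N$.

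*Step 2: reduction to one band of the gradient.* We expand block by block, in the manner of Smolyak's sparse grids. For $\mathbf i=(i_1,\dots,i_d)$ with $1\le d\le p$, put $|\mathbf i|=i_1+\dots+i_d$ and

$$\mu_{\mathbf i}=\mathbb E\,G^{(d)}(W)[W_{i_1},\dots,W_{i_d}]=\partial_{i_1}\cdots\partial_{i_d}Q(0).$$

Then

$$|\mu_{\mathbf i}|\le C\min\big\{h^s2^{|\mathbf i|/2},\ h^d2^{-|\mathbf i|(\alpha-1)/2}\big\}. \tag{A.7}$$

For the first bound, $Q$ is a polynomial of degree at most $p$ in the at most $p$ variables involved. Rescale them to the unit cube, and use Step 1 with the equivalence of norms on this fixed finite-dimensional space. The second bound follows from (A.6) and Hölder's inequality.

Taylor's formula for $G(0)$ around $W$ is exact. Taking expectations gives the absolutely convergent expansion

$$\varepsilon=Q(0)+\sum_{d=1}^p\frac{(-1)^d}{d!}\sum_{i_1,\dots,i_d\ge0}\mu_{\mathbf i}.$$

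Recall that $R_n\asymp h^{s-(s-1)/\alpha}$, so $Q(0)=o(R_n)$. For the terms with $d\ge2$, choose $w\in(1/\alpha,1)$ with $(s-2)w<(s-1)/\alpha$. A weighted geometric mean of the two bounds in (A.7) gives

$$|\mu_{\mathbf i}|\le Ch^{s-(s-2)w}\,2^{-|\mathbf i|(\alpha w-1)/2}.$$

These terms therefore sum to $o(R_n)$.

For $d=1$, choose integers $i_n\to\infty$ with $2^{i_n}\asymp h^{-2(s-1)/\alpha}$. Then (A.7) reads

$$|\mu_i|\le CR_n\min\{2^{(i-i_n)/2},\,2^{-(i-i_n)(\alpha-1)/2}\}.$$

Fix $i_*$ so large that the terms with $|i-i_n|>i_*$ have total modulus at most $\eta R_n/2$. For each remaining $i$, (A.6) and the bound on $\nabla G-b$ give $\mu_i=\langle b,\mathbb EW_i\rangle+O(hR_n)$. Here $\mathbb EW_i$ is block $i$ of $-x$. Let $b'$ be the part of $b$ in the blocks $|i-i_n|\le i_*$. Since $\varepsilon=(1+\eta)R_n$, we have shown that

$$\langle b',x\rangle\ge(1+\eta/2-o(1))R_n .$$

*Step 3: the variance in this band.* Put $\sigma^2=\langle\Gamma b',b'\rangle$, which is positive by Step 2. We show that $\sigma\le(1+o(1))\sigma_n$. Fix $z>0$ with $z^2<2/(m+1)$, and set

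$$a=\Big(\frac{m+1}m\Big)^{1/\rho},\qquad g=\frac{z\sqrt N\,\Gamma b'}\sigma,\qquad Z(u)=\frac{\langle b',x+u\rangle}\sigma.$$

Then $|g|=z\sqrt N$ and $\|g\|^2\le CN(2^{i_n}N)^{-\alpha}\le Ch^{2s}$.

Since $a>1$, we have $\phi_x(ah)\ge1/n$ for large $n$. By Lemma 5(ii) and (iii), there are $\eta_n\to0$ such that

$$S=\{u:(a-\eta_n)h\le\|u\|\le ah,\ |Z(u)|\le\eta_n\sqrt N\}$$

satisfies $\mathbb P(U\in S)\ge\phi_x(ah)/2$.

Suppose that for every $u\in S$ at least one of $u\pm g$ lies in $\mathcal E$. Then, for one of the signs, there is $S'\subset S$ with $S'\pm g\subset\mathcal E$ and $\mathbb P(U\in S')\ge\phi_x(ah)/4$. The Cameron–Martin formula gives

$$\mathbb P(U\in S'\pm g)=\mathbb E\big[\mathbb 1_{S'}(U)\,e^{\mp z\sqrt NZ(U)-z^2N/2}\big]\ge\phi_x(ah)\,n^{-z^2/2-o(1)}.$$

Since $\|g\|=o(h)$, (A.4) applies on $S'\pm g$ and yields

$$\mathbb P(\delta=1,U\in\mathcal E)\ge n^{-m/(m+1)-z^2/2-o(1)}.$$

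This contradicts (A.5) for large $n$.

So some $u\in S$ has both $u+g$ and $u-g$ outside $\mathcal E$. For this $u$ we have $|G(u\pm g)|\le(La^s+o(1))h^s$. On the other hand,

$$G(u+g)-G(u-g)=2\langle b,g\rangle+O(h\|g\|)=2z\sqrt N\sigma+o(h^s).$$

Hence $\sigma^2\le(1+o(1))L^2a^{2s}h^{2s}/(z^2N)$, where $a^{2s}=((m+1)/m)^m$. Letting $z^2\uparrow2/(m+1)$ gives $\limsup\sigma/\sigma_n\le1$.

*Step 4: conclusion.* By the Cauchy–Schwarz inequality and Step 3,

$$\langle b',x\rangle^2\le(\|b'\|^2+t\sigma^2)\,S_1(t)\le(1+o(1))\,\alpha A^2S_1(t)=(1+o(1))R_n^2 .$$

This contradicts Step 2.

**Proof of Lemma 8.** Let $\Pi_J$ be the projection onto the first $J$ coordinates. By (3.5), $\|x-\Pi_Jx\|^2\le CJ^{1-\alpha}$. By Gaussian concentration, $\|X-\Pi_JX\|$ exceeds $(\sum_{j>J}\lambda_j)^{1/2}+\sqrt{6N\lambda_J}$ with probability at most $n^{-3}$. Hence, for $J\ge N$,

$$\mathbb P\Big(\max_{i\le n}\|U_i-\Pi_JU_i\|^2>CJ^{1-\alpha}\Big)\le n^{-2}. \tag{A.8}$$

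Take $J=\lceil N^r\rceil$, with $r\ge1$ fixed and so large that $CJ^{1-\alpha}\le h^{2s+2}$ for large $n$.

The polynomials $q\circ\Pi_J$, $q\in\mathcal Q$, belong to $\mathcal Q$. They lie in a vector space of dimension at most $(J+1)^p$, and they are bounded by $pA$ on the unit ball. For the supremum norm on that ball, this family therefore contains an $h^{s+1}$-net of cardinality at most $\exp(N^{C})$.

Let $\varepsilon$ and $c$ be as in Lemma 7. By Chernoff's bound, outside an event of probability at most $\exp(N^C-n^c/8)$, every $q'$ in the net has at least $n^c/2$ indices $i$ with $\delta_i=1$ and $|f_{\varepsilon,q'}(U_i)|\ge ch^s$.

The elements of $\mathcal Q$ are $p^2A$-Lipschitz on the unit ball, and $|f_{\varepsilon,q}-f_{\varepsilon,q'}|\le|q-q'|$. So, outside the event in (A.8), each $q\in\mathcal Q$ has a net element $q'$ with $\max_i|f_{\varepsilon,q}(U_i)-f_{\varepsilon,q'}(U_i)|\le Ch^{s+1}$. Outside both events, for large $n$,

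$$\Psi_n(\varepsilon)\ge n^cc^2h^{2s}/8\ge\tau\,\varepsilon^{-1/\bar\gamma},$$

and hence $\widehat\varepsilon\le\varepsilon$. The probabilities of the two events are summable.

**Proof of Corollary 2.** (i) We use the classical relation $-\log\phi_0(r)\sim1/(8r^2)$. By Anderson's inequality $\phi_x\le\phi_0$, so $\phi_x^{-1}(1/n)\ge cN^{-1/2}$. Theorem 2 then gives $\varepsilon_n\ge cD_x(N^{-3/2})$. Since $D_x$ is monotone, the condition is necessary.

Conversely, assume the condition. Let $g^*$ be the minimizer for $\sigma=aN^{-3/2}$, where $a$ is a large constant. Then $\|x-g^*\|=O(1/N)$ and $|g^*|^2\le Ca^{-2/3}N\le N/2$. The Cameron–Martin formula and Jensen's inequality give, for large $n$,

$$\phi_x(2N^{-1/2})\ge e^{-|g^*|^2/2}\phi_0(N^{-1/2})\ge n^{-1/2}.$$

Theorem 2 with $\theta=1/2$ yields $\varepsilon_n=O(1/N)$.

(ii) We use the random sign method for individual lower bounds; see [18, Chapter 3]. Take $e_n$ and $q_n$ from Lemma 6 with $\eta=1/2$. Define $\tilde f_n$ like $f_{e_n,q_n}$, but with the threshold $L\|u\|^2$ multiplied by $\min\{1,(4\|u\|/h_n-1)_+\}$. Then $\tilde f_n-e_n\in\mathcal C$, and $\tilde f_n$ is affine on $B(0,h_n/4)$. Since $n\phi_x(h_n/2)\to0$, we still have $n\mathbb P(\tilde f_n(U)\ne0)\to0$.

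Choose large $n_1<n_2<\cdots$ with $2^{-i}e_{n_i}>a_{n_i}$. For $\varsigma\in\{-1,1\}^{\mathbb N}$, put

$$\varphi_\varsigma(t|x+u)=\varphi_0(t)+\chi(t-y)\sum_{i\ge1}\varsigma_i2^{-i}\tilde f_{n_i}(u).$$

As in the proof of Lemma 4, $\varphi_\varsigma\in\Sigma$. Its remainder after the linear term is at most

$$L\|u\|^2\sum_i2^{-i}\mathbb 1_{\{h_{n_i}<4\|u\|\}}=o(\|u\|^2).$$

Changing the sign $\varsigma_i$ moves $\varphi_\varsigma(y|x)$ by more than $2a_{n_i}$. It moves the law of a sample of size $n_i$ by $o(1)$ in total variation, uniformly in $\varsigma$. Hence the average of

$$p_i(\varsigma)=\mathbb P_\varsigma\big(|T_{n_i}-\varphi_\varsigma(y|x)|>a_{n_i}\big)$$

over independent uniform signs is at least $1/2-o(1)$. By the reverse Fatou lemma, the average of $\limsup_ip_i(\varsigma)$ is at least $1/2$. Therefore some $\varsigma$ satisfies $\limsup_ip_i(\varsigma)\ge1/2$. ■
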